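\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Shifting by a Constant: A Simpler Contraction Proof\\
for Meeting-Time Truncation in Off-Policy RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{MINT} operator of Han et al.\ sums off-policy temporal-difference errors until two coupled trajectories meet.
Their main theorem bounds its Lipschitz constant by $\sup_x\{1-(1-\gamma)M_x+2N_x\}$, where $M_x$ is the discounted length of the trace and $N_x$ is the policy mismatch accumulated along it.
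The original proof expands the operator into signed coefficients and estimates their absolute sum.
We prove the same theorem without computing these coefficients.
Following Blackwell, we shift the error by a constant to make it nonnegative.
The term $1-(1-\gamma)M_x$ can then be read off the definition of the operator, and a one-line estimate supplies $2N_x$.
The same argument proves the contraction bound for the action-level surrogate, and it shows that both bounds are exact for every deterministic target policy.
\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy temporal-difference (TD) methods evaluate a target policy from the trajectories of a different behavior policy. Their multi-step versions are usually analyzed by writing the error after a backup as a linear combination of the errors before it. For Retrace, the coefficients are nonnegative and it suffices to add them up \citep{munos}. \texttt{MINT}, introduced by Han et al.\ \citep{han}, keeps TD errors without importance weights up to a meeting time, so its coefficients can be negative. The proof of its contraction theorem \citep[Theorem~4.1]{han} therefore derives the coefficients, separates and bounds their negative part, and computes their total by telescoping.

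Discounted dynamic programming has an older argument that never looks at coefficients. It uses only monotonicity and the effect of adding a constant \citep{blackwell}. The \texttt{MINT} operator need not be monotone, which raises a question:
\begin{center}
\textit{Does shifting by a constant still give the full contraction bound when monotonicity fails?}
\end{center}

We show that it does. The linear part $H$ of the operator satisfies $H\one(x)=1-(1-\gamma)M_x$ by inspection, and $Hu(x)\ge-2N_x$ whenever $0\le u\le2$. Hence, for $\|q\|_\infty\le1$,
\[
\pm Hq(x)=H\one(x)-H(\one\mp q)(x)\le1-(1-\gamma)M_x+2N_x .
\]

\paragraph{Contributions.}
We give (i) a self-contained proof of the main theorem of \citep{han}, with the same constant and no added hypothesis (Lemma~\ref{lem:main} and Theorem~\ref{thm:main}); (ii) a proof of their surrogate theorem by the same shift (Theorem~\ref{thm:sur}); and (iii) the observation that both constants are attained for deterministic target policies (Corollary~\ref{cor:exact}). The two theorems are due to Han et al. The complete proof for (i) is in Appendices~\ref{app:lemma} and~\ref{app:main}.

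\section{Preliminaries}\label{sec:prelim}

As in \citep{han}, the Markov decision process has finite state and action spaces, transition kernel $\mathcal P$, bounded rewards with mean $r(s,a)$, and discount $\gamma\in(0,1)$. Fix a behavior policy $\beta$, a target policy $\pi$, and $\lambda\in[0,1]$. For a function $u$ on state--action pairs, write $\pi u(s):=\sum_a\pi(a\mid s)u(s,a)$, and likewise $\beta u(s)$. The constant function $1$ is denoted by $\one$. The value function $Q^\pi$ is the unique fixed point of
\[
(\mathcal T^\pi Q)(s,a):=r(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)\,\pi Q(s').
\]
Along a behavior trajectory $(s_t,a_t,r_t)_{t\ge0}$, the TD error is $\delta_t^Q:=r_t+\gamma\,\pi Q(s_{t+1})-Q(s_t,a_t)$.

\subsection{Policy Mismatch}

The total-variation (TV) distance between the two policies at $s$ is $D_s:=\sum_a[\beta(a\mid s)-\pi(a\mid s)]_+$. Comparing sums term by term gives
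\begin{equation}\label{eq:tv}
\pi u(s)-\beta u(s)\ge-2D_s\qquad\text{whenever }0\le u\le2 .
\end{equation}

\subsection{Blackwell's Argument}

Suppose an operator $U$ is monotone and satisfies $U(Q+c\one)=UQ+\gamma c\one$ for constants $c$. With $c=\|Q-Q'\|_\infty$, the inequality $Q\le Q'+c\one$ gives $UQ\le UQ'+\gamma c\one$. By symmetry, $U$ is a $\gamma$-contraction \citep{blackwell}. We borrow the shift from this argument and replace monotonicity by a quantitative lower bound.

\section{The \texttt{MINT} Operator}\label{sec:operator}

Han et al.\ couple the behavior states $s_t$ with a target-policy state process $S_t^\pi$ that starts at the same state. Let $\E_x$ denote expectation under the joint law started from $x=(s_0,a_0)$. Let $\mathcal H_t$ be the joint history before $a_t$ is drawn, which includes both state processes up to time $t$, and let $\mathcal G_t:=\mathcal H_t\vee\sigma(a_t)$. We use two of their sampling conditions:
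\begin{description}
\item[(S1)] For $t\ge1$, the law of $a_t$ given $\mathcal H_t$ is $\beta(\cdot\mid s_t)$.
\item[(S2)] For $t\ge0$, the law of $(r_t,s_{t+1})$ given $\mathcal G_t$ is the environment's law at $(s_t,a_t)$.
\end{description}
They also take the coupling to be maximal, which we do not need.

\begin{definition}[State-coupled operator \citep{han}]\label{def:op}
Let $T:=\inf\{t\ge1:s_t=S_t^\pi\}$, possibly infinite, and let $w_t:=(\gamma\lambda)^t\,\mathbb I\{T>t\}$. Set
\begin{gather*}
(\cR Q)(x):=Q(x)+\sum_{t\ge0}\E_x[w_t\delta_t^Q],\\
M_x:=\sum_{t\ge0}\E_x[w_t],\qquad N_x:=\sum_{t\ge1}\E_x[w_tD_{s_t}].
\end{gather*}
\end{definition}

This is the operator $\cR_{p,\lambda}$ of \citep{han}. The meeting time enters our proof only through the facts that
\begin{equation}\label{eq:w}
w_0=1,\qquad 0\le w_{t+1}\le\gamma w_t,\qquad w_t\text{ is $\mathcal H_t$-measurable}.
\end{equation}
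In particular $w_t\le\gamma^t$, so all series below converge absolutely and may be regrouped. Rewards cancel in the difference of two backups. Thus $\cR Q-\cR Q'=H(Q-Q')$ for the linear map
\begin{equation}\label{eq:H}
Hu(x):=u(x)+\sum_{t\ge0}\E_x\bigl[\gamma w_t\,\pi u(s_{t+1})-w_t\,u(s_t,a_t)\bigr].
\end{equation}

\subsection{Constant and Nonnegative Errors}

\begin{lemma}[Constants, nonnegative errors, and fixed point]\label{lem:main}
Under \textup{(S1)} and \textup{(S2)}, the following hold at every starting pair $x$.

\noindent\textbf{(i) Constants.} $H\one(x)=1-(1-\gamma)M_x$.

\noindent\textbf{(ii) Nonnegative errors.} If $0\le u\le2$, then $Hu(x)\ge-2N_x$.

\noindent\textbf{(iii) Fixed point.} $(\cR Q^\pi)(x)=Q^\pi(x)$.
\end{lemma}

Only (ii) involves an estimate. When $u\ge0$, lowering the weight $\gamma w_t$ in \eqref{eq:H} to $w_{t+1}$ can only decrease the sum. The target average and the sampled action at each later state then carry equal weights, and \eqref{eq:tv} applies. Appendix~\ref{app:lemma} writes this out.

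\subsection{The Action-Level Surrogate}\label{sec:sur}

The implemented rule of \citep{han} continues with probability $h(s,a):=[1-\pi(a\mid s)/\beta(a\mid s)]_+$, taken to be $0$ where $\beta(a\mid s)=0$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the behavior trajectory. For an integer cap $L\ge1$, set
\[
\hat w_t:=(\gamma\lambda)^t\prod_{i=1}^t\mathbb I\{U_i<h(s_i,a_i)\},\qquad
(\widehat{\cR}Q)(x):=Q(x)+\sum_{t=0}^{L-1}\E_x[\hat w_t\delta_t^Q].
\]
The action weights $\nu(a\mid s):=\lambda\beta(a\mid s)h(s,a)$ have total mass $\lambda D_s$. Their excess over the target policy is $e(s):=\sum_a[\nu(a\mid s)-\pi(a\mid s)]_+\le\lambda D_s$. With $\chi(s):=e(s)/(\lambda D_s)$ and $0/0:=0$, put
\[
\widehat M_x:=\sum_{t=0}^{L-1}\E_x[\hat w_t],\qquad
\widehat N_x:=\sum_{t=1}^{L-1}\E_x[\hat w_t\chi(s_t)].
\]
In \citep{han}, $\widehat N_x$ is written as $\bar\chi^{\,x}_{\lambda,L}(\widehat M^x_L-1)$.

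\section{Theoretical Analysis}\label{sec:theory}

An error bounded by $1$ is the constant $\one$ minus a function with values in $[0,2]$. Lemma~\ref{lem:main} controls both pieces, which yields the main theorem.

\begin{theorem}[Contraction of $\cR$; {\citep[Theorem~4.1]{han}}]\label{thm:main}
Assume \textup{(S1)} and \textup{(S2)}, and let
\[
\kappa:=\sup_x\{1-(1-\gamma)M_x+2N_x\}.
\]
Then $\|\cR Q-\cR Q'\|_\infty\le\kappa\|Q-Q'\|_\infty$ for all bounded $Q,Q'$. When $\kappa<1$, the operator is a $\kappa$-contraction and $Q^\pi$ is its only fixed point.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the surrogate, the decision to continue depends on the current action. This changes the lower bound on nonnegative errors and leaves the shift as it is (Appendix~\ref{app:sur}).

\begin{theorem}[Contraction of $\widehat{\cR}$; {\citep[Appendix~B.8]{han}}]\label{thm:sur}
Let $\hat\kappa:=\sup_x\{1-(1-\gamma)\widehat M_x+2\widehat N_x\}$. Then $Q^\pi$ is the unique fixed point of $\widehat{\cR}$, and $\|\widehat{\cR}Q-\widehat{\cR}Q'\|_\infty\le\hat\kappa\|Q-Q'\|_\infty$ for all $Q,Q'$. In particular, $\|\widehat{\cR}^nQ-Q^\pi\|_\infty\le\hat\kappa^n\|Q-Q^\pi\|_\infty$ for every $n\ge1$.
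\end{theorem}

Each Lipschitz bound rests on two inequalities, so a case of equality is easy to identify (Appendix~\ref{app:exact}).

\begin{corollary}[Exactness for deterministic targets]\label{cor:exact}
If $\pi$ is deterministic, then $\kappa$ and $\hat\kappa$ are the smallest supremum-norm Lipschitz constants of $\cR$ and $\widehat{\cR}$, respectively.
\end{corollary}

For such targets, $\kappa<1$ is thus necessary as well as sufficient for $\cR$ to contract in this norm, whatever the environment and behavior policy. We do not claim that the iterates diverge when $\kappa\ge1$.

\paragraph{Discussion.}
The proof in \citep[Appendix~B.2]{han} and ours both shift a time index, average over the behavior action, and use the definition of TV. The original proof also forms the coefficients $\pi-\lambda A_t\beta$, where $A_t$ indicates that the coupled states differ. It splits their absolute values into a signed total and a negative part, compares that negative part with $D_{s_t}$, and telescopes the totals. Substituting $\one\mp q$ for $q$ replaces all of these steps. For the surrogate, it also removes the matrix expansion and the entrywise estimates from the proof of the Lipschitz bound.

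\section{Related Work}\label{sec:related}

The coefficient method is that of Munos et al.\ \citep[Theorem~1 and Remark~1]{munos}, whose pointwise rate for Retrace has the form $1-(1-\gamma)M_x$. We use their index shift and their verification of the fixed point. Daley et al.\ \citep{daley} treat trajectory-aware traces by showing that the linear part is a nonnegative matrix and bounding its row sums. Han et al.\ \citep{han} carry the coefficient method over to signed coefficients. The constant shift is Blackwell's \citep{blackwell}. Our contribution is to use it for these non-monotone operators, where it loses nothing in the constant.

The closest short argument is that of Harutyunyan et al.\ \citep[Lemma~1]{harutyunyan}, which covers traces that never stop, with a worst-case bound on the mismatch. In terms of the state--action transition operators, it factors the linear part as
\[
\gamma(I-\gamma\lambda\mathcal P^\beta)^{-1}\bigl[(1-\lambda)\mathcal P^\pi+\lambda(\mathcal P^\pi-\mathcal P^\beta)\bigr].
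\]
Ok et al.\ \citep{ok} use the same splitting for a fixed truncation length. A meeting time depends on a second process, so this factorization is not generally available for $\cR$. The splitting can still be carried out along trajectories. One must then isolate the remainder $\sum_{t\ge1}\E_x[(\gamma w_{t-1}-w_t)\,\pi q(s_t)]$, bound it in absolute value, and sum its weights by telescoping. Our proof shares its TV estimate with that route and saves the treatment of the remainder. After the shift the remainder is nonnegative, so it is dropped without being computed.

\section{Conclusion}

The contraction theorem for \texttt{MINT} follows from the value of its linear part on constants and one lower bound on nonnegative errors. These account for the two terms of the modulus: $1-(1-\gamma)M_x$ is the factor applied to a constant error, and $2N_x$ pays for the failure of monotonicity. The same reasoning covers the practical surrogate, and neither bound can be improved when the target policy is deterministic.

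\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\paragraph{Constants.}
For $u=\one$, the $t$-th summand of \eqref{eq:H} is $-(1-\gamma)\E_x[w_t]$.

\paragraph{Nonnegative errors.}
In \eqref{eq:H}, the term $u(x)$ cancels $-w_0u(s_0,a_0)$. Therefore
\begin{equation}\label{eq:key}
Hu(x)\ge\sum_{t\ge1}\E_x\bigl[w_t\bigl(\pi u(s_t)-u(s_t,a_t)\bigr)\bigr]
=\sum_{t\ge1}\E_x\bigl[w_t(\pi u-\beta u)(s_t)\bigr]\ge-2N_x .
\end{equation}
The first step uses $\gamma w_t\ge w_{t+1}$ and $\pi u\ge0$. The second conditions on $\mathcal H_t$, using \eqref{eq:w} and (S1). The third is \eqref{eq:tv}.

\paragraph{Fixed point.}
By (S2), $\E_x[w_t\delta_t^{Q^\pi}\mid\mathcal G_t]=w_t\,(\mathcal T^\pi Q^\pi-Q^\pi)(s_t,a_t)=0$ for every $t$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\|q\|_\infty\le1$, then $0\le\one\mp q\le2$. Parts (i) and (ii) of Lemma~\ref{lem:main} give
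\begin{equation}\label{eq:shift}
\pm Hq(x)=H\one(x)-H(\one\mp q)(x)\le1-(1-\gamma)M_x+2N_x\le\kappa .
\end{equation}
By homogeneity, $\|\cR Q-\cR Q'\|_\infty=\|H(Q-Q')\|_\infty\le\kappa\|Q-Q'\|_\infty$. By part (iii), $Q^\pi$ is a fixed point. Any fixed point $Q$ satisfies $\|Q-Q^\pi\|_\infty\le\kappa\|Q-Q^\pi\|_\infty$, so $Q=Q^\pi$ when $\kappa<1$.\qed

\subsection{Proof of Theorem~\ref{thm:sur}}\label{app:sur}

Write $\nu f(s):=\sum_a\nu(a\mid s)f(s,a)$. For $t\ge1$, averaging over $U_t$ and $a_t$ gives
\begin{equation}\label{eq:avg}
\E_x[\hat w_tf(s_t,a_t)]=\gamma\,\E_x[\hat w_{t-1}\,\nu f(s_t)].
\end{equation}

\paragraph{Lipschitz bound.}
The linear part $\widehat H$ of $\widehat{\cR}$ is \eqref{eq:H} with weights $\hat w_t$ and the sum restricted to $t<L$. As before, $\widehat H\one(x)=1-(1-\gamma)\widehat M_x$. For $0\le u\le2$, cancel $u(x)$, drop the nonnegative term $\gamma\hat w_{L-1}\pi u(s_L)$, and apply \eqref{eq:avg} with $f=u$:
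\begin{equation}\label{eq:key-sur}
\widehat Hu(x)\ge\gamma\sum_{t=1}^{L-1}\E_x\bigl[\hat w_{t-1}(\pi u-\nu u)(s_t)\bigr]
\ge-2\gamma\sum_{t=1}^{L-1}\E_x[\hat w_{t-1}e(s_t)]=-2\widehat N_x .
\end{equation}
The second inequality holds action by action, as in \eqref{eq:tv}. The equality is \eqref{eq:avg} with $f(s,a)=\chi(s)$, for which $\nu f=e$. Now \eqref{eq:shift} applies with $\widehat H,\widehat M_x,\widehat N_x,\hat\kappa$ in place of $H,M_x,N_x,\kappa$.

\paragraph{Fixed point.}
Uniqueness is asserted even when $\hat\kappa\ge1$, and for this we keep the geometric-sum argument of \citep{han}. Let $(Cf)(s,a):=\gamma\sum_{s'}\mathcal P(s'\mid s,a)\,\nu f(s')$, so that $\|Cf\|_\infty\le\gamma\|f\|_\infty$. By \eqref{eq:avg}, the Markov property, and induction, $\E_x[\hat w_tf(s_t,a_t)]=C^tf(x)$. Put $b:=\mathcal T^\pi Q-Q$. Averaging $\delta_t^Q$ over $(r_t,s_{t+1})$ gives $b(s_t,a_t)$, so
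\[
\widehat{\cR}Q-Q=\sum_{t=0}^{L-1}C^tb .
\]
This vanishes for $Q=Q^\pi$. Conversely, if it vanishes, applying $I-C$ gives $b=C^Lb$. Hence $b=0$ and $Q=Q^\pi$. Iterating the Lipschitz bound with $Q'=Q^\pi$ gives the last claim.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

Let $u(s,a)$ be $0$ if $a$ is the action that $\pi$ selects at $s$, and $2$ otherwise. Then $\pi u=0$ and $\beta u(s)=2D_s$, so \eqref{eq:key} holds with equality throughout. Since $\nu(\cdot\mid s)$ vanishes at the selected action, $\nu u=2e$, and \eqref{eq:key-sur} also holds with equality. The function $q:=\one-u$ has norm $1$ and satisfies, for every $x$,
\[
Hq(x)=1-(1-\gamma)M_x+2N_x,\qquad
\widehat Hq(x)=1-(1-\gamma)\widehat M_x+2\widehat N_x .
\]
Taking $Q-Q'=q$ attains both bounds.\qed

\end{document}
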